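# Trap-Free Constraint Layers for Realizable Least Squares: Inscribed Zonotopes and Constant Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-Radial Projection (SRP) maps a latent space homeomorphically onto the interior of a convex set. Wherever it is differentiable, it adds no stationary points to the loss of a single output. We ask whether any layer keeps a favorable landscape once the outputs share parameters. We consider all continuous layers with dense range in a compact convex set, of any latent dimension, and least squares on realizable data for models that are affine in their parameters. A layer is *trap-free* if no such problem has a suboptimal basin enclosed by strictly higher loss. Plateaus are allowed.

We prove that a polytope admits a trap-free layer if and only if it is a zonotope inscribed in a sphere, and that orthogonal projection is then trap-free. A trap-free layer with values in the interior exists only if the polytope is a box. Thus, on permutahedra of dimension at least two, orthogonal projection is trap-free while every homeomorphism onto the interior creates traps. On probability simplices of dimension at least two, every layer has an instance with a trap of loss at least $2/9$ and depth at least $1/20$. We also classify all planar sets, and show that a smooth or strictly convex set with a trap-free layer has constant width. Finally, in dimension at least two, SRP creates traps even for fully connected linear models whenever the set is not a ball centered at the anchor.

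## 1 Introduction

Learned policies for allocation, ranking and control must often return a point of a prescribed convex set. A final layer that maps into the set guarantees this, but it also changes the training landscape. Schneider and Kuhn [1] observe that boundary-valued projections erase gradient information, and they replace them with a homeomorphism onto the interior. Their correspondence of stationary points concerns one freely chosen latent vector, whereas training moves many latent vectors through common parameters. We show that this step meets an obstruction that depends on the shape of the feasible set alone.

**Setup.** Let $\mathcal C\subset\mathbb R^n$ be compact and convex, with nonempty interior and diameter $D$. Lower-dimensional sets are viewed in their affine hulls. A *layer* is a continuous map $p:\mathbb R^N\to\mathcal C$ with dense range, where $N$ is arbitrary. Examples are softmax, orthogonal projection, hard radial projection and SRP.

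**Supervised learning.** We consider models that are affine in their parameters, so that sample $i$ has latent output $v_i+\Phi_i\theta$. This covers last-layer training, linear scores with shared weights, and linearized networks. An *instance* is an objective

$$
F(\theta)=\frac1m\sum_{i=1}^m\|p(v_i+\Phi_i\theta)-y_i\|^2,\qquad y_i=p(v_i+\Phi_i\theta^\star). \tag{1}
$$

All instances are realizable: $F(\theta^\star)=0$.

**Traps.** A *trap* is a compact set $K$ of parameters whose *level* $\min_KF$ and *depth* $\min_{\partial K}F-\min_KF$ are both positive. It contains a non-global local minimizer, and no continuous descent path starting near that minimizer leaves $K$. A layer is *trap-free* if no instance has a trap. Since flat regions are permitted, this is a weak requirement.

**Related work.** Ray-based and homeomorphic layers are developed in [1, 2, 3]. The landscape results of [1] and of Levin, Kileel and Boumal [4] treat the latent vector as a free variable. For a single strictly monotone neuron, realizability rules out spurious minima [5]; see also [6]. We ask which feasible sets allow a vector-valued analogue. We are not aware of an earlier obstruction that holds for all layers on a given set. Appendix A discusses further work and the tools we borrow.

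**Contributions.**

- We show that one number, the *barrier* of a layer, decides whether it is trap-free. On probability simplices of dimension at least two, every layer has barrier at least $1/4$.
- We determine which polytopes and which planar sets admit a trap-free layer. On all other polytopes and planar sets, every layer has traps with level and depth bounded below in terms of the set alone. For smooth or strictly convex sets, constant width is necessary.
- We prove that on a polytope other than a box, every trap-free layer saturates on an open set. For $n\ge2$, we obtain traps for SRP with a fully connected linear model on every set other than a ball centered at the anchor.

**Notation.** Norms are Euclidean, $P_E$ is the orthogonal projection onto a closed convex set $E$, and $J_p$ is a Jacobian. The face of $\mathcal C$ on which $\langle\xi,\cdot\rangle$ is maximal is $\mathcal C^\xi$. A boundary point is *smooth* if it has a unique outer unit normal, and $\mathcal C$ is smooth if all its boundary points are. A *box* is a sum of mutually orthogonal segments. All proofs are in Appendix B.

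## 2 The Barrier of a Layer

We first express the presence of traps through the images of latent segments.

**Definition 2.1 (Barrier).** For a continuous map $p:\mathbb R^N\to\mathcal C$, let

$$
b(p)=\sup\big\{\|p(u)-p(v)\|^2-\|p(w)-p(v)\|^2:\ v,w\in\mathbb R^N,\ u\in[v,w]\big\}.
$$

Let $b(\mathcal C)$ be the infimum of $b(p)$ over all layers of all latent dimensions.

We have $0\le b(p)\le D^2$. The barrier vanishes exactly when $p$ sends each line to a curve with increasing chords [11].

**Proposition 2.2 (Barriers and traps).** *Let $p$ be a layer.*

*(a) If $b(p)=0$, then every instance is nondecreasing along rays from $\theta^\star$, and $p$ is trap-free.*

*(b) If $b(p)>0$, then some instance with one scalar parameter and $\theta^\star=0$ has a trap $[s,T]\subset(0,\infty)$ of level at least $D^2/9$ and depth at least $b(p)/5$.*

**Behavior at infinity.** For a unit vector $\omega\in\mathbb R^N$, let $\Lambda_\omega$ be the set of limits of sequences $p(u_j)$ with $\|u_j\|\to\infty$ and $u_j/\|u_j\|\to\omega$. Put $G_\omega=\operatorname{conv}\Lambda_\omega$ and $P_\omega=P_{G_\omega}$. These sets are nonempty and compact. The map $\omega\mapsto\Lambda_\omega$ has closed graph by a diagonal argument, and so does $\omega\mapsto G_\omega$ by Carathéodory's theorem.

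If the barrier is small, moving to infinity in direction $\omega$ acts almost like projecting onto $G_\omega$.

**Lemma 2.3 (Rays project).** *Let $p$ be a layer, $b=b(p)$ and $\eta=2(D^2b)^{1/4}$. For every $v\in\mathbb R^N$:*

*(i) $\|p(v+t\omega)-x\|^2\le\|p(v)-x\|^2+b$ for all $x\in G_\omega$ and $t\ge0$.*

*(ii) Every cluster point of $p(v+t\omega)$ as $t\to\infty$ is within $\eta$ of $P_\omega p(v)$.*

*(iii) $\|P_\omega p(v+t\omega)-P_\omega p(v)\|\le2\eta$ for all $t\in\mathbb R$.*

*(iv) $b(P_\omega\circ p)\le b+8D\eta$.*

Part (i) already gives an explicit lower bound.

**Theorem 2.4 (Simplex).** *For $n\ge2$, the probability simplex $\Delta\subset\mathbb R^{n+1}$ satisfies $b(\Delta)\ge1/4$. Hence every layer for $\Delta$ has an instance with a trap of level at least $2/9$ and depth at least $1/20$.*

The loss on $\Delta$ never exceeds $2$, so both bounds are optimal up to absolute constants.

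**Structure of opposite faces.** For general sets we combine Lemma 2.3 with the Borsuk–Ulam theorem.

**Theorem 2.5 (Opposite faces).** *Let $n\ge2$, and let $p_k$ be layers for $\mathcal C$ with $b(p_k)\to0$. For every $z\in\partial(\mathcal C-\mathcal C)$ there is $d\ne0$ such that*

$$
z\in\mathcal C^{d}-\mathcal C^{-d},\qquad \mathcal C^{-d}=\mathcal C^{d}-d,\qquad \liminf_{k\to\infty}b(P_{\mathcal C^d}\circ p_k)=0. \tag{2}
$$

*Proof intuition.* The two ends of a latent line project its image onto $G_\omega$ and $G_{-\omega}$. Between these two sets the projections must be mutually inverse, which makes the sets orthogonal translates. Borsuk–Ulam supplies a direction $\omega$ for each $z$.

**Corollary 2.6 (Double normals).** *In the setting of Theorem 2.5, let $x$ be a smooth boundary point with outer normal $\xi$. Then the last two relations in (2) hold for a positive multiple $d$ of $\xi$. In particular, the line $x+\mathbb R\xi$ meets $\mathcal C^{-\xi}$.*

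## 3 Classification of Feasible Sets

A *zonotope* is a Minkowski sum of segments. It is *inscribed* if its vertices lie on a sphere. Examples are boxes, regular polygons with an even number of sides, and the permutahedron, whose vertices are the permutations of $(1,\dots,n+1)$. Every finite reflection group yields further examples [9].

**Theorem 3.1 (Polytopes).** *For a polytope $\mathcal C$, the following are equivalent:*

*(a) $b(\mathcal C)=0$.*

*(b) Some layer for $\mathcal C$ is trap-free.*

*(c) The orthogonal projection $P_{\mathcal C}$ is trap-free.*

*(d) $\mathcal C$ is an inscribed zonotope.*

Including (a) makes the obstruction uniform. If $\mathcal C$ is not an inscribed zonotope, then every layer has an instance with a trap of level at least $D^2/9$ and depth at least $b(\mathcal C)/5>0$. Tuning the layer or adding latent coordinates cannot remove these bounds.

**Curved boundaries.** In the plane, the necessary condition of Corollary 2.6 is also sufficient.

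**Theorem 3.2 (Planar sets).** *For any $\mathcal C$ with $n=2$, conditions (a)–(c) are equivalent. They hold if and only if $x+\mathbb R\xi$ meets $\mathcal C^{-\xi}$ for every smooth boundary point $x$ with outer normal $\xi$. In particular, they hold for all planar sets of constant width.*

**Theorem 3.3 (Constant width).** *Let $n\ge2$, and let $\mathcal C$ be smooth or strictly convex. If $b(\mathcal C)=0$, then $\mathcal C$ has constant width. If $\mathcal C$ is also centrally symmetric, then $b(\mathcal C)=0$ holds if and only if $\mathcal C$ is a Euclidean ball.*

## 4 Strict-Interior Layers

Orthogonal projection may be trap-free, but it has the flat regions that motivated SRP. On boxes and balls one can avoid both defects.

**Proposition 4.1 (Boxes and balls).** *If $\mathcal C$ is a box or a Euclidean ball, there is a smooth homeomorphism $p:\mathbb R^n\to\operatorname{Int}(\mathcal C)$ with $b(p)=0$ such that every stationary point of every instance is a global minimizer.*

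No other polytope allows this. A *slab* is the closed region between two parallel hyperplanes.

**Theorem 4.2 (Forced saturation).** *Let $\mathcal C$ be a polytope that is not a box, and let $p$ be a trap-free layer. There are a subspace $V$ of dimension at least two and finitely many slabs in $\mathbb R^N$ such that $P_Vp(u)$ is a vertex of $P_V\mathcal C$ for every $u$ outside the slabs.*

*On this nonempty open set, $p$ takes values in $\partial\mathcal C$ and $P_V\circ p$ is locally constant. There $J_p$ has rank at most $n-2$ wherever it exists.*

Thus, on such a polytope, either of two properties of SRP forces traps: values in the interior, or a Jacobian of rank $n$ almost everywhere.

**Fully connected models.** For SRP, traps persist when every entry of a weight matrix is trained. Place the anchor at the origin, and let $\gamma$ be the gauge of $\mathcal C$. SRP is the map

$$
p(u)=r(\|u\|^2)\,\frac{u}{\max\{1,\gamma(u)\}}.
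$$

Here $r$ is $C^1$, $r'>0$ on $(0,\infty)$, $r(0)>0$, and $r\to1$ at infinity. It is a homeomorphism onto $\operatorname{Int}(\mathcal C)$ [1].

**Theorem 4.3 (Traps for SRP).** *Let $n\ge2$, and suppose $\mathcal C$ is not a Euclidean ball centered at the anchor. For every such $r$, there is a finite dataset realizable by the model $z\mapsto p(Wz)$ whose squared loss has a trap in $W\in\mathbb R^{n\times2n}$.*

## 5 Examples

The table applies the results to common feasible sets of dimension $n\ge2$.

| Feasible set | Trap-free layers |
|---|---|
| Box, Euclidean ball | Include a smooth homeomorphism onto the interior |
| Permutahedron | Include orthogonal projection; none maps into the interior |
| Reuleaux triangle | Include orthogonal projection |
| Probability simplex | None |
| Capped simplex with a common cap, $n\ge3$ | None |
| Non-spherical ellipsoid | None |
| $\ell_q$-ball, $1<q<\infty$, $q\ne2$ | None |

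**Capped simplices.** The main experiments of [1] use $\{x\in[0,c]^{n+1}:\sum_ix_i=1\}$, where $1/(n+1)<c\le1$. The coordinate $x_1$ ranges over $[\max\{0,1-nc\},c]$. A center of symmetry must be the barycenter, so for $n\ge2$ central symmetry forces $c=2/(n+1)$. If $n\ge3$ and $c$ has this value, the facet $x_1=0$ fails the same test. Faces of zonotopes are centrally symmetric, so the set is never a zonotope for $n\ge3$.

**Other quadratic losses.** The loss $(x-y)^\top Q(x-y)$ with $Q\succ0$ amounts to replacing $\mathcal C$ by $Q^{1/2}\mathcal C$. Fix a smooth boundary point $x$ with normal $\xi$. Corollary 2.6 then requires $x+\mathbb RQ^{-1}\xi$ to meet $\mathcal C^{-\xi}$. This fails when $Q^{-1}\xi$ is nearly orthogonal to $\xi$. So every $\mathcal C$ with $n\ge2$ has a strongly convex quadratic loss for which every layer has traps.

## 6 Conclusion

The absence of spurious stationary points for one latent vector does not extend to shared parameters, and on most common feasible sets no other layer repairs this. For polytopes and planar sets, orthogonal projection is trap-free whenever any layer is. Among polytopes, only boxes allow a trap-free layer with values in the interior.

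**Limitations.** The lower bounds are worst-case over data and over models affine in their parameters. They do not say that traps are typical or that they survive in wide networks. They also do not apply to losses matched to the layer [17]. The extension to fully connected models is proved only for SRP.

Apart from the simplex bound, our positive lower bounds on $b(\mathcal C)$ come from compactness and are not explicit. We claim no uniform trap depth for interior layers on inscribed zonotopes. We do not know whether every set of constant width in dimension at least three admits a trap-free layer.

## A Related Work

**Landscapes.** Levin, Kileel and Boumal [4] show that a smooth parametrization sends local minimizers to local minimizers, for all losses, exactly where it is open. Homeomorphic layers are open, but their restrictions to the affine subspaces in (1) need not be. Spurious minima are known for single neurons on non-realizable data [5] and for hidden-layer networks on realizable data [7]. Those results place conditions on the activation, while ours place conditions on its range. Traps are a compact, quantitative variant of spurious valleys [8]. Projection onto the permutahedron is used as a ranking layer in [16].

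**Geometry.** Curves with increasing chords [11] and self-contracted curves [12] have been studied individually. Here the property is required of the images of all lines at once. Lemma 2.3(i) is an approximate form of Fejér monotonicity [13]. The argument for mutually inverse projections in Theorem 2.5 follows the theory of nearest pairs [14].

For $v\in\mathcal C$, the function $t\mapsto\|P_{\mathcal C}(v+th)-P_{\mathcal C}(v)\|$ is known to be nondecreasing for every convex set [15]. Theorems 3.1 and 3.2 identify the polytopes and planar sets for which this holds for all $v$. Inscribed zonotopes were studied by Manecke and Sanyal [9], and Lemma B.2 is close to their results on projections and sections.

## B Proofs

### B.1 Proofs of Section 2

**Proof of Proposition 2.2.** (a) Along a ray from $\theta^\star$, each summand of (1) has the form

$$
t\mapsto\|p(v+th)-p(v)\|^2, \tag{3}
$$

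which is nondecreasing when $b(p)=0$. A trap $K$ would not contain $\theta^\star$. The segment from a minimizer over $K$ to $\theta^\star$ would then meet $\partial K$ at loss at most $\min_KF$, a contradiction.

(b) Each function (3) is the loss of one sample with scalar parameter $t$ and $\theta^\star=0$. Fix a small $\varepsilon>0$. Choose such a function $f$ and $s\in(0,1)$ with $f(s)-f(1)\ge b(p)-\varepsilon$. Choose $T>1$ with $f(s/T)\le\varepsilon$, and put $f_1(t)=f(t)+f(st/T)$. Then

$$
\min\{f_1(s),f_1(T)\}-f_1(1)\ge b(p)-2\varepsilon.
$$

We raise the level by adding samples whose average loss is almost constant on $[s,T]$. By density of the range, there is a curve $\phi(\tau)=p(v+\tau h)$ with $\|\phi(0)-\phi(1)\|^2\ge D^2-2\varepsilon$. Let $\log\lambda$ be uniform on $[0,\log M]$, and consider

$$
\mathbb E\big[\|\phi(\lambda t)-\phi(0)\|^2+\|\phi(1+\lambda t)-\phi(1)\|^2\big]. \tag{4}
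$$

The density of $\lambda t$ is $1/(\tau\log M)$ on $[t,tM]$. Its $L^1$ distance from the density of $\lambda$ is at most $2|\log t|/\log M$. Its $L^1$ distance from its own unit translate is at most its total variation, $2/(t\log M)$. Since $\phi$ is bounded, for large $M$ the function (4) is within $\varepsilon/2$, uniformly on $[s,T]$, of the constant

$$
c=\mathbb E\big[\|\phi(\lambda)-\phi(0)\|^2+\|\phi(\lambda)-\phi(1)\|^2\big]\ge D^2/2-\varepsilon.
$$

Replace the expectation in (4) by the average over $\lambda=M^{j/J}$, $1\le j\le J$. For large $J$ this gives a function $f_2$ with $|f_2-c|\le\varepsilon$ on $[s,T]$.

Now $F=(f_1+f_2)/4$ is an instance with $4J$ samples, counting repetitions. On $[s,T]$ its level is at least $D^2/8-\varepsilon/2$, and its depth is at least $b(p)/4-\varepsilon$. A sufficiently small $\varepsilon$ gives the claim. ∎

**Proof of Lemma 2.3.** Let $x=\lim p(u_j)\in\Lambda_\omega$. For large $j$, the points $v+t(u_j-v)/\|u_j-v\|$ lie in $[v,u_j]$, and they converge to $v+t\omega$. Applying Definition 2.1 from each end of this segment gives, in the limit,

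$$
\begin{aligned}
\|p(v+t\omega)-x\|^2&\le\|p(v)-x\|^2+b,\\
\|p(v+t\omega)-p(v)\|^2&\le\|p(v)-x\|^2+b.
\end{aligned}\tag{5}
$$

The first inequality is affine in $x$ after cancelling $\|x\|^2$. It therefore extends to $G_\omega$, proving (i).

Every $x\in G_\omega$ is within $\sqrt b$ of some $x'\in\Lambda_\omega$. To see this, take $v_j$ with $p(v_j)\to x$ and apply (i) to the rays from $v_j$. Their cluster points lie in the compact set $\Lambda_\omega$.

Let $y=p(v)$ and $x=P_\omega y$, and let $e\in\Lambda_\omega$ be a cluster point of the ray from $v$. The projection inequality and the second line of (5), applied to $x'$, give

$$
\|e-x\|^2+\|x-y\|^2\le\|e-y\|^2\le\|x'-y\|^2+b\le\|x-y\|^2+2D\sqrt b+2b.
$$

Thus $\|e-x\|^2\le4D\sqrt b=\eta^2$, which is (ii). The rays from $v$ and $v+t\omega$ have the same cluster points, so (iii) follows.

For (iv), let $u\in[v,w]$. Translate all three points by $t_j\omega$, with $t_j\to\infty$ chosen so that their images converge. The three limits satisfy the barrier inequality with constant $b$. By (ii), replacing them with $P_\omega p(u),P_\omega p(v),P_\omega p(w)$ changes each of the two squared distances by at most $4D\eta$. ∎

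**Proof of Theorem 2.4.** Let $e_j$ be the vertices and $Q_j=\{x\in\Delta:x_j\ge3/4\}$. If $x\in Q_i$ with $i\ne j$, and $y\in\Delta$ has $y_j=3/4$, then

$$
\|e_j-x\|^2-\|y-x\|^2=1-\|y\|^2+2\langle x,y\rangle-2x_j\ge\tfrac38-\tfrac12x_j\ge\tfrac14.
$$

Suppose $b=b(p)<1/4$. For $j=1,2,3$, choose $v_j$ with $p(v_j)\in Q_j$ so close to $e_j$ that, for all such $x$ and $y$,

$$
\|p(v_j)-x\|^2>\|y-x\|^2+b. \tag{6}
$$

Let $\omega=(v_2-v_1)/\|v_2-v_1\|$.

The image of the ray $v_1-t\omega$, $t\ge0$, stays in $Q_1$. Otherwise the ray contains a point $w$ with $p(w)_1=3/4$. Since $v_1\in[v_2,w]$, inequality (6) with $j=1$ and $x=p(v_2)$ would contradict the definition of $b$. Hence there is $x'\in G_{-\omega}\cap Q_1$.

The image of the ray $v_3+t\omega$ stays in $Q_3$. Otherwise the ray contains $w$ with $p(w)_3=3/4$. Lemma 2.3(i), applied from $w$ in direction $-\omega$, would contradict (6) with $j=3$ and $x=x'$. Hence there is $x''\in G_\omega\cap Q_3$.

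Finally, some $w\in[v_1,v_2]$ has $p(w)_2=3/4$. Lemma 2.3(i), applied from $w$ in direction $\omega$, contradicts (6) with $j=2$ and $x=x''$. So $b(p)\ge1/4$, and Proposition 2.2 applies with $D^2=2$. ∎

We include a proof of the following standard form of the Borsuk–Ulam theorem.

**Lemma B.1.** *Let $S\subset\mathbb R^n$ be a sphere centered at $0$. Let $\Gamma$ assign to each $y\in S$ a nonempty convex subset of $\mathbb R^{n-1}$. If $\Gamma$ has compact graph and $\Gamma(-y)=-\Gamma(y)$, then $0\in\Gamma(y)$ for some $y$.*

*Proof.* Take a finite partition of unity $(\phi_j)$ subordinate to balls of radius $\delta$ centered at points $y_j\in S$. Choose $g_j\in\Gamma(y_j)$ and put $g=\sum_j\phi_jg_j$. The Borsuk–Ulam theorem gives $y$ with $g(y)=g(-y)$. Then $0=\frac12g(y)-\frac12g(-y)$ is a convex combination of elements of sets $\Gamma(y')$ with $\|y'-y\|\le\delta$. By Carathéodory's theorem, $n$ elements suffice. Let $\delta\to0$ and pass to a convergent subsequence. ∎

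**Proof of Theorem 2.5.** Translate $\mathcal C$ so that it contains a sphere $S$ centered at $0$. Write $b_k=b(p_k)$, and let $\eta_k\to0$ be the corresponding constants of Lemma 2.3.

*Approximate sections.* Put $\delta=1/k$. Cover $S$ by finitely many relatively open sets $U_j$ of diameter at most $\delta$, with each point in at most $n$ of them. The open stars of a fine triangulation suffice. Choose $u_j$ with $\|p_k(u_j)-y\|\le2\delta$ for all $y\in U_j$. With a subordinate partition of unity, set $s_k=\sum_j\phi_ju_j$.

If $y\in U_j$ and $u\in[u_j,u']$, Definition 2.1 gives

$$
\|p_k(u)-y\|\le\|p_k(u')-p_k(u_j)\|+\sqrt{b_k}+2\delta\le\|p_k(u')-y\|+\sqrt{b_k}+4\delta.
$$

Induction on the number of terms in $s_k(y)$ yields $\|p_k(s_k(y))-y\|\le n(\sqrt{b_k}+4\delta)$. Thus $p_k\circ s_k$ converges uniformly to the identity on $S$. In particular, for large $k$ we have $s_k(y)\ne s_k(-y)$ for all $y\in S$.

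*Choice of direction.* Define the continuous odd map

$$
\omega_k(y)=\frac{s_k(y)-s_k(-y)}{\|s_k(y)-s_k(-y)\|}.
$$

Since $0\in\operatorname{Int}(\mathcal C-\mathcal C)$, we have $z\ne0$. Apply Lemma B.1 to the projection onto $z^\perp$ of $G_{\omega_k(y)}-G_{-\omega_k(y)}$, with these sets formed for $p_k$. We obtain $y_k\in S$ and $\lambda_k\in\mathbb R$ such that

$$
\lambda_kz\in G^k_+-G^k_-,\qquad G^k_\pm:=G_{\pm\omega_k(y_k)}.
$$

After replacing $y_k$ by $-y_k$ if necessary, $\lambda_k\in[0,1]$.

By Blaschke's selection theorem, we may pass to a subsequence with $y_k\to\bar y$, $\lambda_k\to\lambda$, and $G^k_\pm\to G_\pm$ in Hausdorff distance. The projections $P^k_\pm$ onto $G^k_\pm$ then converge uniformly on $\mathcal C$ to the projections $P_\pm$ onto $G_\pm$. Lemma 2.3(iii), applied to the two points $s_k(\pm y_k)$, gives

$$
P_+\bar y=P_+(-\bar y). \tag{7}
$$

*Identities in the limit.* Let $y=p_k(v)$ and $\omega=\omega_k(y_k)$, and let $e$ be a cluster point of $p_k(v+t\omega)$ as $t\to\infty$. Apply parts (iii) and (i) of Lemma 2.3 in direction $-\omega$, starting from $v+t\omega$. They give

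$$
\|P^k_-e-P^k_-y\|\le2\eta_k,\qquad \|y-P^k_-y\|\le\|e-P^k_-y\|+\sqrt{b_k}.
$$

By part (ii), we may replace $e$ with $P^k_+y$ at an additional cost $\eta_k$. The resulting inequalities extend to all $y\in\mathcal C$ by density. Letting $k\to\infty$ yields

$$
P_-P_+y=P_-y,\qquad \|y-P_-y\|\le\|P_+y-P_-y\|\qquad(y\in\mathcal C). \tag{8}
$$

The same relations hold with the signs exchanged.

*Identification of the faces.* Let $x\in G_+$, $x'=P_-x$ and $d=x-x'$. Then $P_+x'=x$, so the projection inequalities give

$$
\langle d,g-x\rangle\ge0\quad(g\in G_+),\qquad \langle d,g'-x'\rangle\le0\quad(g'\in G_-).
$$

Hence $\langle d,g-g'\rangle\ge\|d\|^2$. This identifies $d$ as the point of least norm in $G_+-G_-$, so $d$ does not depend on $x$.

Thus $P_-x=x-d$ on $G_+$, and symmetrically $P_+x'=x'+d$ on $G_-$. It follows that $G_-=G_+-d$. Every $x\in G_+$ minimizes $\langle d,\cdot\rangle$ over $G_+$, so this functional is constant on $G_+$ and on $G_-$. Call its value on $G_-$ $\alpha$.

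By (8), every $y\in\mathcal C$ satisfies $P_+y-P_-y=d$ and $\|y-P_-y\|\le\|d\|$. If $d=0$, then $G_+=G_-=\mathcal C$, contradicting (7). So $d\ne0$, and

$$
\langle d,y\rangle=\alpha+\langle d,y-P_-y\rangle\le\alpha+\|d\|^2.
$$

Equality holds exactly when $y=P_-y+d=P_+y$. Therefore $G_+=\mathcal C^d$, and symmetrically $G_-=\mathcal C^{-d}$.

Finally, $\lambda z\in\mathcal C^d-\mathcal C^{-d}\subset\partial(\mathcal C-\mathcal C)$ forces $\lambda=1$. Lemma 2.3(iv) and the uniform convergence $P^k_+\to P_+$ give $b(P_+\circ p_k)\to0$ along the subsequence. ∎

**Proof of Corollary 2.6.** Take $x'\in\mathcal C^{-\xi}$ and apply Theorem 2.5 to $z=x-x'$. Since $z$ maximizes $\langle d,\cdot\rangle$ over $\mathcal C-\mathcal C$, we have $x\in\mathcal C^d$. Smoothness of $x$ makes $d$ a positive multiple of $\xi$, and $x-d\in\mathcal C^{-\xi}$. ∎

### B.2 Proofs of Section 3

Write a zonotope centered at $0$ as $Z=\sum_i[-a_i,a_i]$, with nonzero, pairwise nonparallel generators. Its face $Z^\xi$ equals $c+Z_L$, where

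$$
c=\sum_i\operatorname{sign}(\langle\xi,a_i\rangle)\,a_i,\qquad L=\operatorname{span}\{a_i:a_i\perp\xi\},\qquad Z_L=\sum_{a_i\in L}[-a_i,a_i].
$$

We call $L$ the *direction space* of the face. If $Z$ is inscribed, uniqueness of the circumsphere in its affine hull shows that the sphere is centered at $0$.

**Lemma B.2.** *Let $Z$ be an inscribed zonotope centered at $0$, and let $E=c+Z_L$ be a face. Then $c\perp L$, and $y+P_L(x-y)\in Z$ for all $x\in E$ and $y\in Z$.*

*Proof.* For each vertex $w$ of $Z_L$, the points $c\pm w$ are vertices of $Z$. They have equal norm, so $c\perp w$. These $w$ span $L$, hence $c\perp L$ and $P_Lx\in Z_L$.

Each vertex of $P_{L^\perp}Z$ is exposed by some $\xi\in L^\perp$ that is orthogonal to no generator outside $L$. Then $Z^\xi=c'+Z_L$ with $c'\perp L$, so that vertex is $c'$. Taking convex hulls gives $P_{L^\perp}Z+Z_L\subset Z$. The point $y+P_L(x-y)=P_{L^\perp}y+P_Lx$ belongs to this set. ∎

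**Lemma B.3.** *Fix $v,h\in\mathbb R^n$, and put $u(t)=v+th$, $x(t)=P_{\mathcal C}u(t)$ and $y=x(0)$. Suppose that for almost every $t>0$ with $\dot x(t)\ne0$ there are a subspace $L$ and $\kappa>0$ such that*

$$
\dot x=\kappa P_Lh,\qquad u-x\perp L,\qquad y+P_L(x-y)\in\mathcal C.
$$

*Then $\|x(t)-y\|$ is nondecreasing for $t\ge0$.*

*Proof.* The curve $x$ is Lipschitz. Since $th=(u-x)+(x-y)-(v-y)$, at the stated times

$$
t\langle\dot x,x-y\rangle=\kappa\|P_L(x-y)\|^2-\kappa\langle v-y,P_L(x-y)\rangle.
$$

The last inner product is nonpositive because $y=P_{\mathcal C}v$ and $y+P_L(x-y)\in\mathcal C$. ∎

**Proof of Theorem 3.1.** Proposition 2.2 gives (c)⇒(b)⇒(a).

*(d)⇒(c).* Center $\mathcal C$ at $0$. The preimages under $P_{\mathcal C}$ of the relative interiors of the faces partition $\mathbb R^n$ into finitely many convex sets. On the set belonging to a face $E$, the map $P_{\mathcal C}$ is the projection onto the affine hull of $E$. So, apart from finitely many times, the hypotheses of Lemma B.3 hold with $\kappa=1$ and $L$ the direction space of $E$. The third hypothesis is Lemma B.2. Hence $b(P_{\mathcal C})=0$.

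*(a)⇒(d).* We use induction on $n$, the case $n=1$ being trivial. Take layers $p_k$ with $b(p_k)\to0$, and let $E=\mathcal C^\xi$ be a facet. Its relative interior points are smooth. Corollary 2.6 gives $\mathcal C^{-\xi}=E-d$ with $d$ parallel to $\xi$. The maps $P_E\circ p_k$ are layers for $E$, so it also gives $b(E)=0$. By induction, every facet is an inscribed zonotope.

For $n=2$, the edges occur in parallel pairs of equal length, so $\mathcal C$ is centrally symmetric. For $n\ge3$, each two-dimensional face lies in a facet and is centrally symmetric. A polytope whose two-dimensional faces are all centrally symmetric is a zonotope ([10]; see [9, Theorem 2.3]). Center it at $0$.

Now $-E=\mathcal C^{-\xi}=E-d$. So $E$ has center $d/2$, which is orthogonal to its direction space. The vertices of $E$ are equidistant from $d/2$ and therefore have equal norm. Every edge lies in a facet and the vertex graph is connected, so all vertices of $\mathcal C$ have equal norm. ∎

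**Proof of Theorem 3.2.** By Proposition 2.2 and Corollary 2.6, it suffices to show that the stated condition implies $b(P_{\mathcal C})=0$. We check the hypotheses of Lemma B.3.

The times with $u(t)\in\mathcal C$ form an interval, and in its interior we take $L=\mathbb R^2$. A planar convex set has only countably many nonsmooth boundary points, and $\dot x=0$ almost everywhere on the preimage of each. So we may assume that $u(t)\notin\mathcal C$ and that $x(t)$ is smooth, with outer unit normal $\xi$ parallel to $u-x$.

Take $L=\xi^\perp$. The function $\langle\xi,x(\cdot)\rangle$ is maximal at $t$, so $\dot x\in L$. Firm nonexpansiveness of the projection gives $\langle\dot x,h\rangle\ge\|\dot x\|^2>0$. Since $L$ is a line, $\dot x=\kappa P_Lh$ with $\kappa>0$. Finally,

$$
y+P_L(x-y)=x-\langle\xi,x-y\rangle\xi
$$

lies on the normal chord from $x$ to $\mathcal C^{-\xi}$, and hence in $\mathcal C$.

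If $\mathcal C$ has constant width, then $\mathcal C-\mathcal C$ is a ball centered at $0$. Thus $\mathcal C^\xi-\mathcal C^{-\xi}$ is a single multiple of $\xi$, and the condition holds. ∎

**Lemma B.4.** *Let $K\subset\mathbb R^n$, $n\ge2$, be compact and convex with $0\in\operatorname{Int}(K)$. If every $z\in\partial K$ is an outer normal to $K$ at $z$, then $K$ is a ball centered at $0$.*

*Proof.* Boundary points satisfy $\langle z,z'\rangle\le\min\{\|z\|^2,\|z'\|^2\}$, and hence $\big|\|z\|^2-\|z'\|^2\big|\le\|z-z'\|^2$. Any two boundary points are joined by a rectifiable boundary arc, for instance in a planar section. Summing the inequality over ever finer partitions of this arc shows that their norms agree. ∎

**Proof of Theorem 3.3.** Suppose $b(\mathcal C)=0$, and let $K=\mathcal C-\mathcal C$. If $\mathcal C$ is strictly convex, the faces in (2) are points, so $z=d$ is an outer normal to $K$ at $z$.

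If $\mathcal C$ is smooth, Corollary 2.6 gives for every unit $\xi$ a positive multiple of $\xi$ in $K^\xi$. These points exhaust $\partial K$.

In both cases Lemma B.4 shows that $K$ is a ball, so $\mathcal C$ has constant width. A centrally symmetric $\mathcal C$ is a translate of $K/2$. Conversely, a ball has zero barrier by Proposition 4.1, proved next. ∎

### B.3 Proofs of Section 4

**Proof of Proposition 4.1.** As in the single-neuron argument [5, 6], it suffices to show

$$
\langle J_p(u)(u-v),p(u)-p(v)\rangle>0\qquad(u\ne v). \tag{9}
$$

Indeed, (9) makes each function (3) nondecreasing on $t\ge0$. It also gives $\langle\nabla F(\theta),\theta-\theta^\star\rangle>0$ whenever $F(\theta)>0$.

For a box $\prod_i[-c_i,c_i]$, take $p(u)_i=c_i\tanh u_i$. Each coordinate with $u_i\ne v_i$ contributes a positive term to (9).

For the unit ball, take $p(u)=u/\sqrt{1+\|u\|^2}$. With $\Pi=P_{u^\perp}$, we have $J_p(u)=(1+\|u\|^2)^{-3/2}(I+\|u\|^2\Pi)$. The left side of (9) is therefore a positive multiple of

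$$
\langle u-v,p(u)-p(v)\rangle+\|u\|^2\langle\Pi v,\Pi p(v)\rangle.
$$

The first term is positive because $p$ is the gradient of a strictly convex function. The second is nonnegative because $p(v)$ is a positive multiple of $v$. ∎

**Proof of Theorem 4.2.** We have $b(p)=0$, and Theorem 3.1 lets us write $\mathcal C=\sum_i[-a_i,a_i]$ with all vertices of equal norm. Let $\mathcal I$ be the set of indices $i$ such that $a_i$ is not orthogonal to every other generator. Since $\mathcal C$ is not a box, $V=\operatorname{span}\{a_i:i\in\mathcal I\}$ has dimension at least two. The remaining generators are orthogonal to $V$ and to each other. Thus $Z=P_V\mathcal C=\sum_{i\in\mathcal I}[-a_i,a_i]$ is inscribed.

*Clipped coordinates.* Let $\chi_i(y)$ be the number $\langle a_i,y\rangle/\|a_i\|^2$ clipped to $[-1,1]$. We claim that $\chi_i\circ P_E=\chi_i$ for every face $E$ with $a_i$ among its generators.

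Put $x=P_Ey$ and $\nu=y-x$, so that $x\in E^\nu$. If $\nu\perp a_i$, the claim is clear. If $\langle\nu,a_i\rangle>0$, every vertex $w$ of $E^\nu$ satisfies $w-2a_i\in\mathcal C$. Thus $\|w-2a_i\|\le\|w\|$, that is, $\langle a_i,w\rangle\ge\|a_i\|^2$. It follows that $\langle a_i,y\rangle>\langle a_i,x\rangle\ge\|a_i\|^2$, so both clipped values equal $1$. The opposite sign is symmetric.

*Slabs.* Fix $i\in\mathcal I$. Choose faces $\mathcal C=E_n\supset\dots\supset E_1$ with $\dim E_j=j$ and $E_1=c+[-a_i,a_i]$. Repeated use of Corollary 2.6, for constant sequences of layers, shows that $P_{E_1}\circ\dots\circ P_{E_{n-1}}\circ p$ has zero barrier. By the claim and $c\perp a_i$, this map equals $c+\varphi_i a_i$, where $\varphi_i=\chi_i\circ p$.

Zero barrier implies that $\varphi_i(u)$ lies between $\varphi_i(v)$ and $\varphi_i(w)$ whenever $u\in[v,w]$. Preimages of intervals under $\varphi_i$ are therefore convex. Moreover,

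$$
\max_{y\in\mathcal C}\langle a_i,y\rangle=\sum_j|\langle a_i,a_j\rangle|>\|a_i\|^2.
$$

By symmetry and density of the range, $\varphi_i$ attains both $1$ and $-1$.

Each of $\{\varphi_i=1\}$ and $\{\varphi_i=-1\}$ is thus a nonempty closed convex set with nonempty convex complement, hence a half-space. The two half-spaces are disjoint, so $\{|\varphi_i|<1\}$ lies in a slab.

*Outside the slabs.* Let $u$ avoid these slabs, and put $y=P_Vp(u)\in Z$. After changing signs of generators, $\langle a_i,y\rangle\ge\|a_i\|^2$ for all $i\in\mathcal I$. Then $w=\sum_{i\in\mathcal I}a_i$ is the vertex of $Z$ exposed by $y$.

Each edge at $w$ has the form $[w,w-2a_i]$, and equality of vertex norms gives $\langle a_i,w\rangle=\|a_i\|^2$ for these $i$. The edges generate the tangent cone at $w$, so $y-w=-\sum\lambda_ia_i$ over these indices, with $\lambda_i\ge0$. Hence

$$
\|y-w\|^2=-\sum\lambda_i\langle a_i,y-w\rangle\le0,
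$$

and $y=w$. A continuous map with finitely many values is locally constant, which gives the remaining assertions. ∎

**Proof of Theorem 4.3.** Put $f(u)=u/\gamma(u)$. As $\lambda\to\infty$, $p(\lambda u)\to f(u)$ locally uniformly on $u\ne0$. In particular, $G_\omega=\{f(\omega)\}$.

*Positive barrier.* Suppose $b(p)=0$. Apply Lemma 2.3(i) from $v+t\omega$ in direction $-\omega$, and let $t\to\infty$. By density,

$$
\|y-f(-\omega)\|\le\|f(\omega)-f(-\omega)\|\qquad(y\in\mathcal C).
$$

Thus $\omega$ is an outer normal at $f(\omega)$ for every $\omega$. Lemma B.4 makes $\mathcal C$ a ball centered at $0$, contrary to the assumption. So $b(p)>0$, and Proposition 2.2 gives samples $(v_i,h_i)$ of the form (3) with a trap $[s,T]\subset(0,\infty)$. Let $t_0$ minimize their loss on this interval.

*Embedding.* Use inputs $z=(v,h)\in\mathbb R^{2n}$ with labels $p(v)$, and write $W=[A\ \ B]$. All such data are fitted by $[I\ \ 0]$. Let $F_0(W)$ be the total loss of the samples $(v_i,h_i)$. On the line $W_t=[I\ \ tI]$ it is a multiple of the scalar instance. Consider the cylinder

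$$
K=\{W_t+U:\ t\in[s,T],\ U\perp[0\ \ I],\ \|U\|\le\delta\}
$$

in the Frobenius inner product. For small $\delta$ and some $\beta>0$, we have $F_0>0$ on $K$ and $F_0\ge F_0(W_{t_0})+\beta$ on its two ends.

*Closing the side.* Let $W=[A\ \ B]$ lie on the side $\|U\|=\delta$. If $A\ne I$, choose $v$ with $Av\ne v$. The input $(v,0)$ has zero loss at $W_{t_0}$ and, by injectivity of $p$, loss bounded away from zero near $W$.

If $A=I$, then $B$ is not a multiple of $I$. Choose $h\ne0$ that is not an eigenvector of $B$, and use the input $\lambda(h,h)$. Its loss at $[A'\ \ B']$ is

$$
\|p(\lambda(A'+B')h)-p(\lambda h)\|^2.
$$

As $\lambda\to\infty$, this tends to zero at $W_{t_0}$. Uniformly near $W$, it tends to $\|f((A'+B')h)-f(h)\|^2$, which is bounded away from zero there.

By compactness, finitely many such inputs have total loss $F_1\ge c>0$ on the entire side for all large $\lambda$, while $F_1(W_{t_0})\to0$. Choose an integer $M$ with $Mc\ge F_0(W_{t_0})+\beta$, and then a large $\lambda$ with $MF_1(W_{t_0})<\beta$. Repeating the new samples $M$ times gives the loss $F_0+MF_1$. It is positive on $K$, and its minimum on $\partial K$ exceeds its value at $W_{t_0}$. So $K$ is a trap. ∎
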